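\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the Additive Optimality of Explicit Constructions in Probabilistic Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive group testing when $d$ defective items are chosen uniformly at random from $N$ items. Inan, Kairouz, Wootters and \"Ozg\"ur showed that the strongly explicit Kautz-Singleton matrix identifies them with $(4+o(1))d\log_2N$ tests when $d=\Omega(\log^2N)$, and Tran and Scarlett lowered the constant to $1/\ln2$. Both results exceed the counting bound $\log_2\binom Nd$ by $\Theta(d\log N)$. We give a strongly explicit matrix that achieves exact recovery, with vanishing error probability, using
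\[
\log_2\binom Nd+O\left(\frac{d}{(\log 2d)^{1/3}}+(\log\log N)^3\right)
\]
tests, for all $1\le d\le2^{(\log N)^{1-\eta}}$ and any fixed $\eta>0$. The leading constant is thus optimal. Moreover, once $d\gg(\log\log N)^3$, no strategy can save more than $o(d)$ tests, even if it is randomized or adaptive. For larger $d$, up to $N^\theta$ with $\theta<1$, we obtain an $o(d)$ gap for almost exact recovery. The construction uses the decoded part of each defective's label as the seed of a random code for the next part, and corrects early failures with a Kautz-Singleton matrix whose rows are whole blocks of tests. Decoding is by exhaustive search.
\end{abstract}

\section{Introduction}
In group testing, $d$ of $N$ items are defective, and a test on a pool of items reports whether the pool contains a defective. The aim is to find the defectives with few tests. Dorfman \cite{dorfman} proposed the method for screening blood samples, and it has since been used in biology, computing and multiple-access communication \cite{survey}.

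\subsection{Non-adaptive probabilistic group testing}
A non-adaptive strategy fixes its $t$ pools in advance as the rows of a $t\times N$ binary matrix. In the probabilistic problem, the defective set is uniformly random and a small probability of error is allowed. Since $t$ tests have only $2^t$ possible outcomes, essentially $\log\binom Nd$ tests are necessary. This is the \emph{counting bound}. (Throughout, $\log$ is to base two.) Random matrices meet it up to a factor $1+o(1)$ when $d$ is not too large \cite{sc,coghl}.

Deterministic matrices have lagged behind. Following \cite{ikwo}, we call a matrix \emph{strongly explicit} if each column can be computed deterministically in time $\mathrm{poly}(t)$. The main theorem of Inan, Kairouz, Wootters and \"Ozg\"ur \cite{ikwo} shows that the strongly explicit matrix of Kautz and Singleton \cite{ks} succeeds with $4(1+\delta)d\log N$ tests when $d=\Omega(\log^2N)$. Smaller values of $d$ were left open. Tran and Scarlett \cite{ts} recently replaced the constant $4$ by $1/\ln2\approx1.443$ in the same regime.

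\subsection{Our contributions}
We construct strongly explicit matrices that come within a small \emph{additive} term of the counting bound. For $\log d\le(\log N)^{1-\eta}$, the excess is $O(d/(\log2d)^{1/3}+(\log\log N)^3)$. This range contains every polylogarithmic $d$, which is the case that motivated \cite{ikwo}, including the open range $d=o(\log^2N)$. An optimal leading constant alone would bound the excess only by $o(\log N)$ tests per defective. Here it is $o(1)$ tests per defective whenever $d\gg(\log\log N)^3$. For larger $d$, up to $N^\theta$, we prove the same conclusion if a vanishing fraction of the defective set may be wrong.

The difficulty is that a fixed matrix offers no code ensemble to average over. We obtain one from the defective set itself, whose labels are random bit strings.

The improvement concerns the number of tests and the range of small $d$, and it has a price. Our matrix uses the Kautz-Singleton construction only as a component. Our decoder is not efficient, our error bound decays more slowly than that of \cite{ikwo}, and the implied constants are large.

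\subsection{Outline}
Section \ref{sec:model} fixes the model. Section \ref{sec:main} states the results, and Section \ref{sec:dec} explains the construction and its decoder. Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:con} lists open problems. The proofs are in the appendix.

\section{System Model and Basic Definitions}\label{sec:model}
Write $[N]=\{1,\dots,N\}$, and let $M_i$ be column $i$ of the test matrix $M$. The defective set $S$ is a uniformly random $d$-subset of $[N]$. The tests are noiseless, so the decoder sees $Y=\bigvee_{i\in S}M_i$. It returns an estimate $\hat S$, and $P_e=\Pr(\hat S\ne S)$. A column is \emph{covered} by other columns if its support lies in the union of their supports.

We use the Chernoff bound in the following form. If $X$ is binomial or hypergeometric with mean at most $\nu$, and $0<3\lambda\le\nu$, then
\begin{equation}\label{chernoff}
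\Pr\big(X>\nu+\sqrt{3\nu\lambda}\big)\le e^{-\lambda}.
\end{equation}

\subsection{The Counting Bound and Redundancy}
A deterministic strategy with $t$ tests, adaptive or not, is correct on at most $2^t$ sets. Hence $t\ge\log\binom Nd+\log(1-P_e)$, and averaging extends this to randomized strategies. For $d\le N/2$, Stirling's formula gives
\begin{equation}\label{stirling}
0\le d\log\frac{eN}d-\log\binom Nd=O\Big(\log2d+\frac{d^2}N\Big).
\end{equation}

\begin{definition}
An \emph{$(m,B,\lambda)$-scheme} is a matrix with columns labelled by $\{0,1\}^B$, together with a decoder, that has the following property. For each $u\le m$, if the defectives are $u$ independent uniform labels, then with probability at least $1-2^{-\lambda}$ they are distinct and the decoder returns exactly their set. The decoder is not told $u$. The scheme has \emph{redundancy} $\rho\ge0$ if it has at most $m(\log(e2^B/m)+\rho)$ rows.
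\end{definition}

\subsection{Kautz-Singleton Construction}
Fix distinct points $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, and give each item its own polynomial $f$ of low degree over $\mathbb F_q$. The Kautz-Singleton matrix has a row for each $(s,g)\in[n]\times\mathbb F_q$, which contains the items with $f(\alpha_s)=g$. We will use the same incidence pattern with a block of tests in place of each row.

\section{Additive Optimality of an Explicit Construction}\label{sec:main}
Our main result is the following.

\begin{theorem}\label{thm:main}
For each $\eta\in(0,1)$ there is a constant $C$ such that, whenever $N\ge C$ and $1\le d\le2^{(\log N)^{1-\eta}}$, there is a strongly explicit $t\times N$ matrix with
\[
t\le\log\binom Nd+\frac{Cd}{(\log2d)^{1/3}}+C(\log\log N)^3
\]
and a decoder with $P_e\le1/(d\log\log N)$. The same error bound holds if $S$ is a uniformly random set of any fixed size $u\le d$ that is unknown to the decoder.
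\end{theorem}

The proof occupies Appendices \ref{app:blocks}--\ref{app:main}. The theorem places no arithmetic condition on $N$. This matters at the present precision, since rounding $N$ up to a power of two could already cost $d$ tests.

Some upper limit on $d$ is unavoidable. If $d=N^\theta$ with $\theta>\ln2/(1+\ln2)\approx0.409$, then no non-adaptive design attains even the leading term of the counting bound with exact recovery \cite{coghl}. The obstruction disappears if a few errors are tolerated.

\begin{theorem}\label{thm:approx}
Fix $\theta<1$, and let $\log^4N\le d\le N^\theta$ with $N$ sufficiently large. There is a strongly explicit matrix with
\[
t\le\log\binom Nd+O\left(\frac d{(\log\log N)^{1/3}}\right)
\]
and a decoder with $\mathbb E|\hat S\triangle S|\le3d/\log^4N$. Every strategy with this accuracy needs $\log\binom Nd-O(d/\log^3N)$ tests.
\end{theorem}

This is proved in Appendix \ref{app:approx}. Table \ref{tab} compares Theorem \ref{thm:main} with earlier bounds.

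\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Number of tests & Decoder & Construction\\\hline
\cite{sc} & $(1+o(1))\log\binom Nd$ & Exhaustive & Randomized\\\hline
\cite{mazumdar} & $O(d\log^2N/\log d)$ & Cover & Strongly explicit\\\hline
\cite{ikwo} & $(4+o(1))\log\binom Nd$ & Cover & Strongly explicit\\\hline
\cite{ts} & $(1/\ln2+o(1))\log\binom Nd$ & Cover & Strongly explicit\\\hline
Theorem \ref{thm:main} & $\log\binom Nd+o(d)$ & Exhaustive & Strongly explicit\\\hline
\end{tabular}
\caption{Exact recovery for $d=\Theta(\log^cN)$ with fixed $c\ge2$.}
\label{tab}
\end{table}

\section{Construction and Decoding}\label{sec:dec}
The decoder learns the labels of the defectives one piece at a time. Suppose that it knows the first $B$ bits of each. These prefixes are independent and uniform, so each can serve as the seed of a private, pairwise independent codebook for the next $b$ bits of the same label. The resulting block of tests is a fixed matrix, yet a random coding argument applies to it. With $mb+O(\lambda)$ tests it conveys $b$ new bits for each of $m$ defectives, and it fails with probability $O(2^{-\lambda})$ if $b$ is a large enough multiple of $\lambda+\log m$. A seed has $O(b\log(mb))$ bits, so the known prefixes can grow almost geometrically.

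Two problems remain. The first is that no seeds are known at the start. We therefore divide the items into cells, each with so few defectives that a good matrix for the first few bits can be found by exhaustive search in time $\mathrm{poly}(t)$.

The second is that some of these small cells will be decoded wrongly. Correcting them with a separate Kautz-Singleton matrix would cost at least order $d\log d$ tests, which is far too many. Instead, the tests that convey new bits also correct the old ones. We arrange seeded blocks in the Kautz-Singleton pattern determined by the prefixes. With high probability, no proper subset of the defectives in a block can account for its outcome. A wrong candidate solution must therefore put a false prefix in every block that contains a prefix it has missed. The Reed-Solomon structure then forces it to use more false prefixes than it has missed, so the smallest candidate is the true one. A constant number of such rounds makes the failure probability much smaller than $1/d$.

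\section{Related Work}\label{sec:rel}
Among explicit constructions, the closest works are \cite{ikwo} and \cite{ts}. Both analyze the Kautz-Singleton matrix under the cover decoder, which discards the items that appear in a negative test, and \cite{ts} also treats the definite defectives decoder. We use the notion of strong explicitness from \cite{ikwo}. The stricter entrywise notion in \cite{ts} agrees with it for polylogarithmic $d$. Earlier, Mazumdar \cite{mazumdar} obtained $O(d\log^2N/\log d)$ tests from distance properties of codes. Inan and \"Ozg\"ur \cite{io} combined strong explicitness with efficient decoding at $O(d\log N)$ tests. We know of no earlier explicit construction within $O(d)$ tests of the counting bound for polylogarithmic $d$.

For random designs, Scarlett and Cevher \cite{sc} attained the leading term of the counting bound for $d=O(N^{1/3})$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{coghl} found the optimal leading constant for every $d=N^\theta$, with polynomial-time decoding. Additive gaps are classical in adaptive testing, where Hwang's algorithm \cite{hwang} is within $O(d)$ tests of the counting bound.

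Several of our tools are borrowed. Lemma \ref{lem:rival} is an instance of Gallager's bounding technique, and the sufficiency of pairwise independent codewords is also classical \cite{gallager}. Bounds of this kind were applied to group testing by Malyutov \cite{malyutov} and by Atia and Saligrama \cite{atia}. Sending a seed ahead of a message recalls Ahlswede's elimination technique \cite{ahlswede}, and letting part of a message select the code for the rest is familiar in unsourced random access \cite{vem}. Recovery of labels in pieces appears in \cite{npr,ikwo}, the search for a small inner code in \cite{forney}, and the smallest satisfying set rule in \cite{abj}. Our contribution is to combine self-seeded blocks with an error correction step that adds almost no tests.

\section{Conclusion}\label{sec:con}
Strongly explicit matrices can match the counting bound up to a vanishing number of tests per defective. It remains open whether this is possible with exact recovery when $d=N^\theta$ for a small constant $\theta$, and whether it is possible with a polynomial-time decoder. It would also be interesting to treat noisy tests, and to reduce the term $d/(\log2d)^{1/3}$, which comes from the small size of the initial cells.

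\appendices

\section{Seeded Blocks}\label{app:blocks}
Call a triple $(m,b,\lambda)$ \emph{feasible} if $m$ and $\lambda$ are positive integers and $b\ge200(\lambda+2\log m)$. For such a triple, fix integers $T$ and $\sigma$ with
\begin{equation}\label{Tsigma}
0\le T-(mb+2\lambda)\le2,\qquad0\le\sigma-10b\log(3mb)\le2.
\end{equation}
Then $T\le2mb$. Put $p=1-2^{-1/m}$, so that $1/(2m)\le p\le(\ln2)/m$, and let $\pi$ be the law of $T$ independent Bernoulli$(p)$ bits.

A random element $X$ of $\{0,1\}^T\cup\{\bot\}$ is \emph{dominated} if $\Pr(X=z)\le\pi(z)$ for all $z\in\{0,1\}^T$ and $\Pr(X=\bot)\le2^{-b}$. In a test matrix, $\bot$ stands for the zero column. We identify $\{0,1\}^\sigma$ with $\mathbb F_{2^\sigma}$, which can be constructed deterministically in time $\mathrm{poly}(\sigma)$ \cite{shoup}.

\begin{lemma}\label{lem:sample}
There is a map $\varphi:\{0,1\}^\sigma\to\{0,1\}^T\cup\{\bot\}$, computable in time $\mathrm{poly}(T)$, whose value at a uniform input is dominated.
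\end{lemma}

\begin{proof}
Fix an integer $W\in[8b,9b]$. Since $Tp\le2b\ln2$, the vectors of weight above $W$ have $\pi$-measure at most $(eTp/W)^W\le2^{-W}$. For each $w\le\min(W,T)$, compute an integer $k_w\ge0$ with
\[
2^\sigma p^w(1-p)^{T-w}-2\le k_w\le2^\sigma p^w(1-p)^{T-w}.
\]
List the vectors of weight at most $W$, first by weight and then lexicographically. Assign $k_w$ consecutive inputs to each vector of weight $w$, and send the remaining inputs to $\bot$. The map is evaluated in polynomial time by the usual unranking of subsets with binomial coefficients. Each $z$ has probability at most $\pi(z)$, and $\bot$ has probability at most $2^{-W}+2(T+1)^W2^{-\sigma}\le2^{-b}$.
\end{proof}

\begin{lemma}\label{lem:rival}
Let $X_1,\dots,X_u$ be independent and dominated, with $u\le m$. For each nonempty $A\subseteq[u]$, suppose we are given at most $\binom m{|A|}2^{b|A|}$ \emph{rivals}. A rival is a family $(X'_i)_{i\in A}$ of dominated variables that, together with $X_1,\dots,X_u$, are mutually independent. Different rivals may be dependent. Then, with probability at least $1-7\cdot2^{-\lambda}$:
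\begin{enumerate}
\item[(a)] no $X_i$ equals $\bot$;
\item[(b)] no $X_i$ is covered by the others;
\item[(c)] replacing $(X_i)_{i\in A}$ by any rival that contains no $\bot$ changes $\bigvee_iX_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (a) fails with probability at most $m2^{-b}\le2^{-\lambda}$. We bound the other failures on the event (a). Append independent vectors $X_{u+1},\dots,X_m$ with law $\pi$. A violation of (b) or (c) remains a violation after this padding.

Under $\pi$, a given test contains $i$ and nothing else with probability $p(1-p)^{m-1}\ge1/(4m)$. By domination, (b) contributes at most $me^{-b/4}\le2^{-\lambda}$.

For (c), fix $A$ of size $l$, and put $\alpha=l/m$ and $r=2^{-\alpha}$. Given $X_1,\dots,X_m$, a rival avoids $\bot$ and preserves the outcome with probability at most $\prod_{\tau=1}^TQ_\tau$, where
\[
Q_\tau=\begin{cases}
1&\text{if test $\tau$ contains an index outside $A$},\\
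r&\text{if it contains no index},\\
1-r&\text{otherwise}.
\end{cases}
\]
When the $X_i$ have law $\pi$, the $Q_\tau$ are independent, and the three cases have probabilities $1-\frac1{2r}$, $\frac12$ and $\frac{1-r}{2r}$. Thus $\mathbb E_\pi Q_\tau=r$. A variable taking values $v_i$ with probabilities $p_i$ has variance $\sum_{i<j}p_ip_j(v_i-v_j)^2$. Keeping only the first and third cases, and using $1-r\le\frac12$, we get
\[
\mathrm{Var}_\pi\sqrt{Q_\tau}\ge\big(1-2^{-(1-\alpha)}\big)\frac{2^\alpha-1}2\big(1-2^{-1/2}\big)^2\ge\frac{1-\alpha}2\cdot\frac{\alpha\ln2}2\big(1-2^{-1/2}\big)^2\ge\frac{\alpha(1-\alpha)}{70}.
\]
Hence $(\mathbb E_\pi\sqrt{Q_\tau})^2\le2^{-\alpha}e^{-\alpha(1-\alpha)/70}$.

Now apply a union bound over the rivals conditionally on the $X_i$, then the inequality $\min(1,x)\le\sqrt x$, and then domination. The set $A$ contributes at most
\[
\binom ml^{1/2}2^{bl/2}\big(\mathbb E_\pi\sqrt{Q_\tau}\big)^T\le\binom ml^{1/2}2^{-\alpha\lambda}e^{-jb/280},\qquad j=\min(l,m-l),
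\]
where we used $T\ge mb+2\lambda$ and $\alpha(1-\alpha)m\ge j/2$. For $l=m$ this is $2^{-\lambda}$. Since $\binom ml\le m^j$ and $m^{3/2}e^{-b/280}\le m^{3/2}2^{-b/200}\le2^{-\lambda}$, all other sets together contribute at most $2\sum_{j\ge1}2^{-\lambda j}\le4\cdot2^{-\lambda}$.
\end{proof}

An \emph{$(m,b,\lambda)$-block} consists of $T$ tests. Each item in it has a \emph{seed} $(c,c')\in\mathbb F_{2^\sigma}^2$ and a \emph{message} $w$ from a fixed set of at most $2^b$ field elements. Its column is $\varphi(cw+c')$.

A set of items \emph{explains} a block if none of its columns there is $\bot$ and their OR is the observed outcome. Suppose the defectives in the block are numbered $1,\dots,u$. Consider all ways to choose a subset of $[u]$ and a message for each member, keeping the seeds fixed. The block is \emph{unambiguous} if exactly one such choice explains it, namely all of $[u]$ with the true messages.

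\begin{lemma}\label{lem:block}
A block containing $u\le m$ defectives, with fixed messages and independent uniform seeds, is unambiguous with probability at least $1-7\cdot2^{-\lambda}$.
\end{lemma}

\begin{proof}
For $w\ne w'$, the pair $(cw+c',cw'+c')$ is uniform. So changing the message of every member of $A$ produces a rival, and there are at most $2^{b|A|}$ ways to do so. Assume (a)--(c) of Lemma \ref{lem:rival}. By (a), the true choice explains the block. Given any choice that explains it, restore the omitted defectives with their true messages. The outcome is unchanged, so by (c) all messages were true. An omitted defective would then be covered by the others, contrary to (b).
\end{proof}

\section{Recovering the Prefixes}\label{app:prefix}
Fix an integer $I$ such that $\xi=1/(I+1)\le\min(\eta/2,1/100)$, and set
\[
L=\lceil\log(d\log\log N)\rceil,\qquad\kappa=2\lceil L^\xi\rceil,\qquad\lambda_i=\kappa^{i+1}\quad(0\le i\le I).
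\]
Then $4L\le\lambda_I=O(L)$. From now on, implied constants may depend on $\eta$. We take $N$, and hence $L$, sufficiently large in terms of $\eta$.

\begin{proposition}\label{prop}
For $0\le i\le I$ there is an $(m_i,B_i,\lambda_i)$-scheme with redundancy $O(L^{-1/3})$, where
\[
\kappa^2\lambda_i\le B_i\le10^{6i}\kappa^2\lambda_i,\qquad m_0=\lceil L^{3/4}\rceil,\qquad2^{\lambda_{i-1}/2}\le m_i\le2^{\lambda_{i-1}}\quad(i\ge1).
\]
Each column is computable in time $2^{o(L)}$ plus a polynomial in the number of rows.
\end{proposition}

We prove this by induction on $i$.

\subsection{The base case}
Let $m=m_0$, $B=\kappa^3$ and $b=\log(e2^B/m)$. The triple $(m,b,2\kappa)$ is feasible, and $B\le\sigma$, so labels can be regarded as field elements. Given a polynomial $g$ of degree less than $2m$ over $\mathbb F_{2^\sigma}$, give label $x$ the column $\varphi(g(x))$. The decoder returns a smallest set of labels that explains the outcome.

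Fix a set $U$ of at most $m$ labels and choose $g$ uniformly. Any $2m$ columns are then independent and dominated. For $A\subseteq U$ of size $l$, take as rivals the $l$-sets of labels outside $U$. Their number is at most
\[
(e2^B/l)^l=2^{bl}(m/l)^l\le2^{bl}\binom ml.
\]
Suppose (a)--(c) hold and some $U'\ne U$ with $|U'|\le|U|$ explains the outcome. By (b), $U'\not\subseteq U$. Adding members of $U$ to $U'$ until it has size $|U|$ then contradicts (c). So $U$ is decoded wrongly with probability at most $7\cdot2^{-2\kappa}$.

Choose the first $g$ that minimizes the sum, over $0\le u\le m$, of the fraction of $u$-sets decoded wrongly. By averaging, this sum is at most $7(m+1)2^{-2\kappa}$. Enumerating all polynomials and all pairs of sets of size at most $m$ finds $g$ in time $2^{O(m\sigma)}$, and $m\sigma=O(L^{3/4+3\xi}\log L)=o(L)$. Independent labels repeat with probability at most $m^22^{-B}$, so the total failure probability is at most $2^{-\kappa}$. By \eqref{Tsigma}, the redundancy is $(4\kappa+2)/m=O(L^{-1/3})$.

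\subsection{The inductive construction}
Let $i<I$, and write $(m,B,\lambda)=(m_i,B_i,\lambda_i)$ and $\lambda'=\kappa\lambda$. We have $m\le2^{\lambda/10}$, $B\ge\kappa\lambda'$, $\lambda'=o(m)$ and $\lambda\ge\kappa\gg\log L$. Define
\begin{gather*}
\nu=\lfloor m-\sqrt{6m\lambda'}\rfloor,\qquad m'=2^{\lambda/2}\nu,\qquad\gamma=\lfloor\log(m'/L^{10})\rfloor,\qquad q=2^\gamma,\\
n=72\lceil B/\lambda\rceil,\qquad b=1000\lambda',\qquad B'=\lambda/2+B+nb.
\end{gather*}
Then $2^{\lambda/2}\le m'\le2^\lambda$ and $B/\lambda\le B'/\lambda'\le10^6B/\lambda$, as required of $m_{i+1}=m'$ and $B_{i+1}=B'$. We also have
\begin{equation}\label{sizes}
B'\le L^2,\qquad L^{10}\le m'/q<2L^{10},\qquad2^{\lambda/3}\le q\le2^{3\lambda/5},\qquad8\kappa mn\le\sqrt q.
\end{equation}

Write a label in $\{0,1\}^{B'}$ as $(a,x,w_1,\dots,w_n)$, where $a$ has $\lambda/2$ bits, $x$ has $B$ bits and each $w_s$ has $b$ bits. We call $a$ its \emph{cell} and $y=(a,x)$ its \emph{head}. Cut the string $x$ followed by $a$ into pieces of $\gamma$ bits, padding the last with zeros. Let $f_y\in\mathbb F_q[X]$ have these pieces as coefficients, starting with the constant term.

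Put $k=\lfloor B/\gamma\rfloor$. The lowest $k$ coefficients come entirely from $x$, and there are at most $k+3$ in all. Consequently:
\begin{enumerate}
\item[(R1)] polynomials of distinct heads agree in at most $k+2\le2k$ points;
\item[(R2)] for fixed $a$ and uniform $x$, the values of $f_y$ at any $k$ distinct points are independent and uniform.
\end{enumerate}

The new matrix has two parts. First, each cell has its own copy of the old matrix, applied to $x$. Second, there is a $(\mu,b,2\lambda')$-block for each $(s,g)\in[n]\times\mathbb F_q$, where
\[
\mu=\big\lceil m'/q+\sqrt{6\lambda'm'/q}\,\big\rceil.
\]
This triple is feasible because $\log\mu=O(\log L)$. Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. For each $s$, an item with head $y$ joins block $(s,f_y(\alpha_s))$ with message $w_s$. Its seed is the $2\sigma$ bits of $x$ that follow the first $\gamma$. These bits exist, since $\gamma+2\sigma=O(\lambda'\log L)\le B$. The claim about computing columns follows from Lemma \ref{lem:sample}.

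\subsection{The number of rows}
Let $\rho\le1$ be the old redundancy. We have $m/\nu=1+O(\sqrt{\lambda'/m})$ and $2^B/m\le2^{B+\lambda/2}/m'$. So the first part has at most
\[
m'\left(\log\frac{e2^{B+\lambda/2}}{m'}+\rho+O\big(B\sqrt{\lambda'/m}\big)\right)
\]
rows. By \eqref{sizes} and $\lambda'=O(L)$, we have $\mu=(m'/q)(1+O(L^{-9/2}))$. The second part therefore has at most
\[
nq(\mu b+4\lambda'+2)=m'\big(nb+O(L^{-2})\big)
\]
rows. The redundancy thus grows by $O(B\sqrt{\lambda'/m}+L^{-2})$. For $i=0$ this is $O(L^{4\xi-3/8})=O(L^{-1/3})$. For $i\ge1$ it is $O(L^{-2})$, since $m\ge2^{\kappa/2}$.

\subsection{Four typical events}
Draw $u\le m'$ independent uniform labels. Let $U$ be their set of heads, and let $U_{\mathcal C}$ be the part of $U$ that lies in a set $\mathcal C$ of cells. We show that the following events hold together with probability at least $1-2^{-\lambda'}$.
\begin{enumerate}
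\item[(E1)] Each cell has at most $m$ defectives, and their heads are distinct.
\item[(E2)] The old decoder is wrong in fewer than $4\kappa$ cells.
\item[(E3)] Every block is unambiguous.
\item[(E4)] For every set $\mathcal C$ of $8\kappa$ cells and every possible head $y$, fewer than $n/2$ of the blocks of $y$ contain a member of $U_{\mathcal C}\setminus\{y\}$.
\end{enumerate}

By \eqref{chernoff}, (E1) fails with probability at most $2^{\lambda/2}e^{-2\lambda'}+2^{2\lambda-B}$.

For (E3), fix $s$. The constant term of $f_y$ is uniform and independent of all other bits of the label. Hence $f_y(\alpha_s)$ is uniform and independent of the seed and the message. A given block has more than $\mu$ defectives with probability at most $e^{-2\lambda'}$. Given the block memberships and messages for this $s$, the seeds are still independent and uniform, so Lemma \ref{lem:block} applies. By a union bound, (E3) fails with probability at most $8nq2^{-2\lambda'}$. No independence between different values of $s$ is needed.

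For (E2) and (E4), condition on the cells of all defectives, and assume that no cell has more than $m$. The strings $x$ remain independent and uniform. The cells are then decoded wrongly independently, each with probability at most $2^{-\lambda}$. So (E2) fails with probability at most $(2^{\lambda/2}2^{-\lambda})^{4\kappa}=2^{-2\lambda'}$.

Now fix $\mathcal C$ and $y$, and suppose they violate (E4). For each of $n/2$ indices $s$, choose a defective $j$ in $\mathcal C$ whose head $y_j\ne y$ satisfies $f_{y_j}(\alpha_s)=f_y(\alpha_s)$. By (R1), no defective is chosen more than $2k$ times. We can therefore retain exactly $n/4$ pairs $(s,j)$ in which no defective occurs more than $k$ times. There are at most $(8\kappa mn)^{n/4}$ such sets of pairs. By (R2), the equalities for a given set hold with probability $q^{-n/4}$. Using \eqref{sizes}, the violation has probability at most
\[
(8\kappa mn/q)^{n/4}\le q^{-n/8}\le2^{-\lambda n/24}\le2^{-3B}.
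\]
There are at most $2^{4\lambda'}2^{B+\lambda/2}\le2^{2B}$ choices of $(\mathcal C,y)$, so (E4) fails with probability at most $2^{-B}$.

Since $nq\le2^\lambda$, $\lambda'=\kappa\lambda$ and $B\ge\kappa\lambda'$, the four bounds sum to at most $2^{-\lambda'}$.

\subsection{The decoder}
Run the old decoder in each cell. Call a set of labels \emph{plausible} if its heads are distinct, they disagree with the old decoder's output in fewer than $4\kappa$ cells, and the set explains every block. Return a smallest plausible set.

Assume (E1)--(E4). The true set is plausible. Let $U'$ be the set of heads of any plausible set with $|U'|\le|U|$. Put $A=U\setminus U'$ and $A'=U'\setminus U$, so that $|A'|\le|A|$. The sets $U$ and $U'$ agree outside some set $\mathcal C$ of $8\kappa$ cells, so $A\subseteq U_{\mathcal C}$.

Suppose $A\ne\emptyset$. By (E4), each member of $A$ is the only member of $U_{\mathcal C}$ in more than $n/2$ of its blocks. Thus $A$ meets more than $n|A|/2$ blocks. Each of these blocks must contain a member of $A'$. Otherwise a proper subset of its defectives, with some messages, would explain it, contrary to (E3). But by (E4), each member of $A'$ lies in fewer than $n/2$ of these blocks. Hence $|A'|>|A|$, a contradiction.

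It follows that $A=\emptyset$, and so $U'=U$. By (E3), all the messages are also correct. This proves Proposition \ref{prop}.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $\ell=\log\log N$ and $m=m_I$. Proposition \ref{prop} gives
\[
L^{1+2\xi}\le B_I=O(L^{1+2\xi}),\qquad2^{\kappa/2}\le m\le2^{O(L^{1-\xi})}.
\]
Since $L=O((\log N)^{1-\eta})$ and $2\xi\le\eta$, we have $B_I=o(\log N)$. Put
\[
\nu=\lfloor m-\sqrt{12mL}\rfloor,\qquad D=\lceil d/\nu\rceil,\qquad H=\log(N/D).
\]

\subsection{The matrix}
A label is a triple $(j,z,v)$, where $j\in[D]$, $z$ is a bit string and $v\in[V]$. The length of $z$ and the value of $V$ are determined below. For each $j$, one copy of the $(m,B_I,\lambda_I)$-scheme is applied to the first $B_I$ bits of $z$.

The rest of the matrix is built in stages. Start with $B=B_I$, and let $h(B)=\lfloor B/(1000\lceil\log B\rceil)\rfloor$.
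\begin{itemize}
\item If $H-B>2h(B)$, the message of the stage is the next $b=h(B)$ bits of $z$. The following stage starts from $B+b$.
\item Otherwise this is the last stage, and $z$ has length $B$. The message is $v$, with $V=\lceil2^{H-B}\rceil$ and $b=\log V$.
\end{itemize}
The first stage is not the last, since $H\ge\log N-L\ge2B_I$. In the last stage, therefore, $b$ exceeds its value in the preceding stage. It follows that in every stage
\begin{equation}\label{brange}
\frac B{3000\log B}\le b\le\frac B{500\log B}.
\end{equation}
So $B$ doubles within $O(\log B)$ stages. There are $O(\ell^2)$ stages, and the sum of $1/B$ over all of them is $O((\log B_I)/B_I)=O(1/L)$.

In a stage with $d<2B^5$, put $g=0$ and $\mu=d$. Otherwise choose $g$ with $B^5\le d2^{-g}<2B^5$, and put $\mu=\lceil d2^{-g}+\sqrt{12Ld2^{-g}}\,\rceil$. In both cases $\mu\le3B^5$. The stage consists of $2^g$ blocks with parameters $(\mu,b,4L)$, which are feasible by \eqref{brange} and $B\ge L^{1+2\xi}$. The first $g$ bits of $z$ select the block of an item, and the next $2\sigma$ bits are its seed. All these bits are among the first $B$, because $g\le L\le B/2$ and $2\sigma\le140b\log B\le B/2$.

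With $B$ now denoting the length of $z$, the number of labels is $N'=D2^BV$. We have $N\le N'\le N(1+2/V)$, and feasibility of the last stage gives $V\ge2^{800L}$. The items are the first $N$ labels in lexicographic order.

\subsection{The probability of error}
First let the defectives be $u\le d$ independent uniform draws from all $N'$ labels. By \eqref{chernoff} and $\lambda_I\ge4L$, the $D$ initial schemes recover $j$ and the first $B_I$ bits of $z$ for every defective, except with probability $2D\cdot2^{-4L}$.

In any one stage, the block index, the seed and the message occupy disjoint parts of the label. By \eqref{chernoff} and Lemma \ref{lem:block}, each block fails to be unambiguous with probability at most $8\cdot2^{-4L}$. This bound is not conditioned on the success of earlier stages. There are $O(d\ell^2)$ blocks, and $d\ell\le2^L$. So all initial schemes succeed and all blocks are unambiguous, except with probability $O(2^{-2L})$.

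On this event the decoder proceeds stage by stage. The bits found so far give it the block and seed of every defective, and unambiguity gives it the next message of each.

The draws are distinct and among the first $N$ labels with probability at least $1-2d/V-d^2/N\ge1/2$. Conditioned on this, they form a uniform $u$-subset of the items. The conditioning at most doubles the error probability, so $P_e\le2^{-L}\le1/(d\ell)$.

\subsection{The number of tests}
We have $d\le Dm\le d(1+O(\sqrt{L/m}))+m$, and $m$ exceeds every fixed power of $L$. The initial schemes therefore use at most
\[
d\log\frac{eD2^{B_I}}d+O(dL^{-1/3}+mB_I)
\]
tests. A stage uses at most $2^g(\mu b+8L+2)$ tests. This is $db+O(L)$ if $d<2B^5$, and $db+O(d/B)$ otherwise. The values of $b$ sum to $\log(N'/D)-B_I$. Hence
\[
t\le d\log\frac{eN'}d+O\big(dL^{-1/3}+mB_I+L\ell^2\big).
\]
Here $d\log(N'/N)=O(1)$ and $L\ge\log2d$. Also,
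\[
mB_I\le2^{O(L^{1-\xi})}\le\sqrt{d\ell}\le d^{2/3}+\ell^2.
\]
Treating $d\ge\ell^3$ and $d<\ell^3$ separately gives $L\ell^2=O(d^{3/4}+\ell^3)$. The bound on $t$ now follows from \eqref{stirling}.

Finally, $t\ge d(H-B_I)=\Omega(d\log N)$, so $2^{o(L)}=O(t)$. By Proposition \ref{prop} and Lemma \ref{lem:sample}, each column is computable in time $\mathrm{poly}(t)$.\hfill$\square$

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}
Let $\Lambda=\log N$, and divide $[N]$ into $P=\lfloor d/\Lambda^4\rfloor$ intervals whose sizes $N_j$ differ by at most one. Then $N_j\ge N^{1-\theta}$. The number of defectives in interval $j$ is hypergeometric with mean $\nu_j=dN_j/N=\Theta(\Lambda^4)$. Put $d_j=\lceil\nu_j+\sqrt{3\nu_j\Lambda}\,\rceil$. Apply Theorem \ref{thm:main} to each interval, with parameters $(N_j,d_j)$ and $\eta=1/2$, and discard any output with more than $d_j$ items.

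By \eqref{chernoff}, interval $j$ has more than $d_j$ defectives with probability at most $1/N$. This contributes at most one error in expectation. Given any smaller or equal number, its defectives form a uniform subset. Decoding then fails with probability at most $1/d_j$ and causes at most $2d_j$ errors. Thus $\mathbb E|\hat S\triangle S|\le3P\le3d/\Lambda^4$.

Since $N_j/d_j\le N/d$ and $\sum_jd_j=d(1+O(\Lambda^{-3/2}))$, the number of tests is at most
\[
\sum_jd_j\left(\log\frac{eN}d+O\big((\log\Lambda)^{-1/3}\big)\right)=d\log\frac{eN}d+O\big(d(\log\Lambda)^{-1/3}\big).
\]
The upper bound follows from \eqref{stirling}.

Conversely, by Markov's inequality, a strategy with the stated accuracy makes at most $s=6d/\Lambda^4$ errors with probability at least $1/2$. We may fix its internal randomness so that this remains true. Each of its at most $2^t$ outputs is within distance $s$ of at most $(N+1)^s$ sets. Hence $2^t(N+1)^s\ge\frac12\binom Nd$, which gives the lower bound.\hfill$\square$

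\begin{thebibliography}{99}
\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.
\bibitem{survey} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.
\bibitem{sc} J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. SODA}, 2016.
\bibitem{coghl} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' in \emph{Proc. COLT}, 2020.
\bibitem{ikwo} H.~A. Inan, P.~Kairouz, M.~Wootters, and A.~\"Ozg\"ur, ``On the optimality of the Kautz-Singleton construction in probabilistic group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1808.01457.
\bibitem{ks} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.
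\bibitem{ts} T.-K. Tran and J.~Scarlett, ``Improved constants in the Kautz-Singleton construction for probabilistic group testing,'' arXiv:2611.25468, 2026.
\bibitem{mazumdar} A.~Mazumdar, ``Nonadaptive group testing with random set of defectives,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{io} H.~A. Inan and A.~\"Ozg\"ur, ``Strongly explicit and efficiently decodable probabilistic group testing,'' in \emph{Proc. ISIT}, 2020.
\bibitem{hwang} F.~K. Hwang, ``A method for detecting all defective members in a population by group testing,'' \emph{J. Amer. Statist. Assoc.}, vol.~67, 1972.
\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{malyutov} M.~B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol.~23, 1978.
\bibitem{atia} G.~K. Atia and V.~Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
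\bibitem{ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
\bibitem{vem} A.~Vem, K.~R. Narayanan, J.-F. Chamberland, and J.~Cheng, ``A user-independent successive interference cancellation based coding scheme for the unsourced random access Gaussian channel,'' \emph{IEEE Trans. Commun.}, vol.~67, 2019.
\bibitem{npr} H.~Q. Ngo, E.~Porat, and A.~Rudra, ``Efficiently decodable error-correcting list disjunct matrices and applications,'' in \emph{Proc. ICALP}, 2011.
\bibitem{forney} G.~D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{abj} M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{shoup} V.~Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol.~54, 1990.
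\end{thebibliography}

\end{document}
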